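# Antimicrobial treatment schedules under unknown susceptibility: sharp bounds on the excess exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katriel determined the least area under the concentration curve (AUC) that eradicates an exponentially growing infection with known parameters. We determine how closely this baseline can be approached when the concentration scale of the kill curve is known only to within a factor $R$, and nothing but eradication is observed during treatment. The kill curve may be any continuous, increasing, saturating function that approaches its limits at least at a power rate, which includes all Hill functions. Let $\alpha>1$ be the ratio of the maximal kill rate to the growth rate, and let $\beta=\alpha/(\alpha-1)$. With the other parameters known and fixed, the best worst-case ratio of the AUC to the baseline is asymptotic, as $R\to\infty$, to an explicit constant times
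$$\frac{\exp\sqrt{2\ln\beta\,\ln R}}{\sqrt{\ln R}}.$$
Randomizing the schedule, or averaging over a log-uniform population of strains, gains at most a constant factor. If the logarithmic load, measured from the eradication threshold, must stay below $h$ times its initial value, with $\beta^{n-1}<h<\beta^n$, the best ratio has order $R^{1/n}$. If instead only a lower bound on the initial load is known, it has order $R$.

## 1 Introduction

Antimicrobial treatment often begins before the susceptibility of the infecting strain has been measured. A concentration suited to the least susceptible strain exposes other patients to more drug than they need. A low starting concentration avoids this waste, but lets a less susceptible infection grow until the dose is raised.

Variation between patients and strains is usually handled computationally, by population modelling (de Velde et al. 2018) or by numerical optimization of regimens for different levels of resistance (Goranova et al. 2022). For known parameters, Katriel (2023) obtained an exact result: the eradicating profile with the smallest AUC holds a constant concentration $c_{opt}$ for a finite time. He proposed this minimum as a baseline for evaluating treatment plans, and left its extension to heterogeneous populations open.

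Katriel also observed that $c_{opt}$ does not depend on the initial load. The baseline can therefore be attained without knowing the load, provided that treatment stops at eradication. We ask whether this property extends to the susceptibility:

> If the minimal inhibitory concentration is known only to within a factor $R$, and treatment stops at eradication, by what factor must the AUC exceed that of a fully informed treatment?

The closest earlier problem is *online bidding*, in which one pays for successive bids until one of them exceeds a hidden threshold. There, doubling costs at most $4$ times the informed optimum, a randomized strategy costs at most $e$ times, and both constants are best possible (Chrobak et al. 2008). This suggests that dose escalation should also lose only a constant factor. Coleman et al. (2022, 2024) studied search for a target escaping at unknown speed, where failed attempts lengthen the remaining task, as they do here. Their cost is time, and their model has no counterpart of a concentration. We know of no earlier lower bound for the dosing question other than the baseline itself.

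We use Katriel's model of exponential growth and saturating killing, with a mild tail condition on the kill curve. Our results are as follows.

(i) No constant factor suffices. The best ratio grows faster than every power of $\ln R$ and more slowly than every positive power of $R$. We find it up to a factor $1+o(1)$, by a lower bound valid for all profiles and a matching explicit profile (Theorem 1).

(ii) The same order of growth holds on average over a log-uniform population, and for randomized schedules (Theorem 2).

(iii) Under a ceiling on the microbial load the ratio has order $R^{1/n}$, for an explicit integer $n$. This covers all ceilings outside a discrete set of thresholds (Theorem 3).

(iv) If only a lower bound on the initial load is known, the ratio has order $R$. For concave kill curves we find it exactly, for every $R$ (Theorem 4).

Section 5 specializes to Hill functions. Section 6 shows that (i)–(iii) persist under one-compartment pharmacokinetics.

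## 2 The pharmacodynamic model with unknown susceptibility

A *strain* is a number $\theta\in[1,R]$, where $R>1$. A *concentration profile* is a non-negative, locally integrable function $C(t)$, $t\ge0$. The microbial load satisfies
$$\frac{dB}{dt}=\big[r-k(C(t)/\theta)\big]B,\qquad B(0)=B_0,\tag{2.1}$$
with $r>0$, so the minimal inhibitory concentration is proportional to $\theta$. We assume throughout:

- **(A1)** $k$ is continuous and strictly increasing, with $k(0)=0$.
- **(A2)** $k(c)\to k_{max}<\infty$ as $c\to\infty$, and $\alpha=k_{max}/r>1$.
- **(T)** For some $\kappa,\delta>0$, the function $F=k/k_{max}$ satisfies $F(c)\le\kappa c^{\delta}$ and $1-F(c)\le\kappa c^{-\delta}$ for all $c>0$.

Since $0\le F\le1$, we may take $\delta<1$. It is convenient to regard $F$ as the distribution function of a positive random variable $Z$, with geometric mean $c_g=\exp(\mathbb E\ln Z)$.

**Example.** The Hill function $k(c)=k_{max}c^\gamma/(C_{50}^\gamma+c^\gamma)$ satisfies (A1) and (T) for every $\gamma>0$. The law of $\ln Z$ is symmetric about $\ln C_{50}$, so $c_g=C_{50}$.

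Eradication means a reduction of the load by $LR_{target}>0$ decades. Put $L=\ln(10)\,LR_{target}$, and let $T(\theta)$ be the first time at which $B=e^{-L}B_0$. Treatment stops at that time, so the exposure is
$$AUC(\theta)=\int_0^{T(\theta)}C(t)\,dt.$$
We set $AUC(\theta)=\infty$ if eradication never occurs. As nothing is observed earlier, a single profile describes any deterministic treatment policy.

Let $f(c)=(k(c)-r)/c$, and let $c_{opt}$ be a point at which $f$ attains its maximum $f_{max}$. By Theorem 1 of Katriel (2023) and the remark following its proof, the least exposure for a *known* strain $\theta$ is
$$\theta\cdot AUC_{opt},\qquad AUC_{opt}=L/f_{max},\tag{2.2}$$
and the constant concentration $\theta c_{opt}$ attains it.

| Symbol | Definition | Description |
|---|---|---|
| $\beta$ | $\alpha/(\alpha-1)$ | Delay factor caused by regrowth |
| $b$ | $\ln\beta$ | Its logarithm |
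| $\sigma$ | $\sqrt{2b\ln R}$ | Exponent of the excess exposure |
| $\omega$ | $c_gf_{max}/r$ | Dimensionless constant of the kill curve |
| $\Lambda(R)$ | $\omega\, b\,e^{\sigma}/\sigma$ | Scale of the excess exposure |

*Table 1. Notation.*

In the proofs we measure concentration in units of $c_g$, so that $\xi=\ln Z$ has mean zero. By (T), $\mathbb Ee^{z|\xi|}<\infty$ for $z<\delta$. We replace time by the *age*
$$u=1+rt/L,$$
write $C(u)$ for the profile, and put $C=0$ for $0\le u<1$. The normalized logarithmic load $\ell=1+L^{-1}\ln(B/B_0)$ is then
$$\ell(u,\theta)=u-\alpha\int_1^uF(C/\theta),\qquad u\ge1.\tag{2.3}$$
Its first zero $N(\theta)$ is the age at eradication, and is non-decreasing in $\theta$. When it is finite,
$$\int_1^{N(\theta)}F(C/\theta)\,du=\frac{N(\theta)}{\alpha}.\tag{2.4}$$
Since $F<1$ and $1/\alpha+1/\beta=1$, this gives $N(\theta)>\beta$.

Finally, define
$$A(u)=\int_0^uC,\qquad \Theta(u)=1+\big|\{\theta\in[1,R]:N(\theta)\le u\}\big|,$$
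where $|\cdot|$ is Lebesgue measure. The function $\Theta$ is non-decreasing, equals $1$ on $[0,\beta]$, and separates the eradicated strains from the others:
$$N(\theta)\le u\ \Rightarrow\ \theta\le\Theta(u),\qquad N(\theta)>u\ \Rightarrow\ \theta\ge\Theta(u).\tag{2.5}$$
All asymptotic estimates are for fixed model parameters, and are uniform in the profile and the strain.

## 3 Optimizing treatment: the best escalation profile

**Problem 1.** Given $R$ and $LR_{target}$, minimize over all profiles the ratio
$$K[C]=\sup_{1\le\theta\le R}\frac{AUC(\theta)}{\theta\cdot AUC_{opt}}.$$

We denote the infimum by $K^*(R)$.

**Theorem 1.** *Assume (A1), (A2) and (T). As $R\to\infty$,*
$$K^*(R)=(1+o(1))\,e\sqrt\beta\,\Lambda(R)=(1+o(1))\,e\,\omega\sqrt{\frac{\beta\ln\beta}{2\ln R}}\;\exp\sqrt{2\ln\beta\,\ln R}.$$
*This value is attained asymptotically by increasing profiles that depend on the kill curve only through $k_{max}$ and $c_g$.*

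The theorem has three consequences.

(i) No profile stays within a constant factor of the baseline for all $\theta\ge1$.

(ii) The growth rate of the ratio is governed by $\alpha$ alone. The shape of the kill curve enters only through the factor $\omega$.

(iii) Pauses, pulses and tapers give no asymptotic advantage over monotone escalation.

The following heuristic, which is not used in the proofs, explains the growth rate. A strain that first meets an effective concentration at age $u$ cannot be eradicated before age $\beta u$, because killing saturates. The $i$-th attempt therefore lasts a time of order $\beta^i$. An exposure budget of $Q\theta$ then lets the concentration rise by a factor of about $Q\beta^{-i}$ at that attempt. Multiplying these factors while they exceed $1$ gives $\ln R\approx(\ln Q)^2/(2b)$. For a step-shaped kill curve, the corresponding equation is $QA'(u)=A(\beta u)$. Squared logarithms are familiar in the asymptotics of such equations (Mahler 1940; Kato and McLeod 1971).

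We turn to the proof. In normalized units,
$$K[C]=\omega\,Q[C],\qquad Q[C]=\sup_{1\le\theta\le R}\frac{A(N(\theta))}{\theta}.$$
In proving lower bounds we set $C=0$ after age $N(R)$, which changes no exposure.

**Lemma 1.** *Suppose that $Q[C]\le Q<\infty$. Then:*

*(i) $A(u)\le Q\,\Theta(u)$ for all $u\ge0$.*

*(ii) $A(N(R))\ge aRN(R)$, where $a>0$ depends only on $\alpha$ and $F$. In particular, $N(R)\le Q/a$.*

*Proof.* (i) If $\Theta(u)=R$, then $A(u)\le A(N(R))\le QR$. Otherwise, every $\theta\in(\Theta(u),R]$ has $N(\theta)>u$, so $A(u)\le Q\theta$. Let $\theta$ decrease to $\Theta(u)$.

(ii) For $0<\varepsilon<1$, define $c_\varepsilon$ by $F(c_\varepsilon)=\varepsilon/2$. Then
$$F(c)\le\varepsilon/2+c/c_\varepsilon\qquad(c\ge0).\tag{3.1}$$
Inserting this in (2.4), with $\varepsilon=1/\alpha$ and $\theta=R$, gives the claim with $a=c_{1/\alpha}/(2\alpha)$. ∎

The next inequality lets us handle arbitrary profiles and kill curves without losing a constant factor at each attempt.

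**Lemma 2.** *Let $g\ge0$ be integrable on $[0,v]$, and let $j>1/\delta$ be an integer. Then*
$$\int_0^\infty\Big(\int_0^vF(g(u)/\theta)\,du\Big)^jd\theta\le\big(\mathbb EZ^{-1/j}\big)^j\int_0^vj(v-u)^{j-1}g(u)\,du.$$

*Proof.* Let $S(c)=|\{u\in[0,v]:g(u)\ge c\}|$. The inner integral on the left equals $\mathbb ES(\theta Z)$. By Minkowski's integral inequality, its norm in $L^j(d\theta)$ is at most $\mathbb EZ^{-1/j}\,\|S\|_j$.

The weight $j(v-u)^{j-1}$ is decreasing. Among sets of measure $S(c)$, its integral is therefore least on $[v-S(c),v]$, so
$$S(c)^j\le\int_{\{g\ge c\}}j(v-u)^{j-1}\,du.$$
Integrating over $c>0$ completes the proof. ∎

Both the lower bound and the construction lead to the function
$$\Psi(q)=\frac{q^2}{2b}+\frac qb\Big(\ln\frac qb-1-\frac b2\Big).$$

**Lemma 3.** *If $q$ is sufficiently large and some profile has $Q[C]\le e^q$, then $\ln R\le\Psi(q)+O(\ln^2q)$.*

*Proof.* Write $Q=e^q$. For integers $j\ge1$ and for $v>0$, define
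$$d_j(v)=1+\int_1^R\Big(1-\frac{N(\theta)}v\Big)_+^j\,d\theta=v^{-j}\int_0^vj(v-u)^{j-1}\Theta(u)\,du.\tag{3.2}$$
The two expressions agree by Fubini's theorem. We have $d_j\ge1$ and $d_j(\beta)=1$. We will bound $d_j(\beta v)$ in terms of $d_{j-1}(v)$.

Put $H=q^{2/\delta}$ and $g=C+H\Theta$. We claim that for $\theta\in[1,R]$, with $N=N(\theta)$,
$$\int_0^vF(g/\theta)\,du\ge F(H)\,(v-N/\beta)_+.\tag{3.3}$$
If $v\le N$, then by (2.4) the integral is at least $N/\alpha-(N-v)=v-N/\beta$. If $v>N$, then $g\ge H\theta$ on $[N,v]$ by (2.5). The integral is then at least $N/\alpha+F(H)(v-N)\ge F(H)(v-N/\beta)$. This proves (3.3).

Fix an integer $j_0\ge2/\delta$. For $j>j_0$, put
$$\lambda_j=\big(\mathbb EZ^{-1/j}/F(H)\big)^j.$$
Jensen's inequality and $\mathbb E\xi=0$ give $\lambda_j\ge1$. By (3.3) and Lemma 2,
$$v^j\big(d_j(\beta v)-1\big)\le\lambda_j\,j\int_0^v(v-u)^{j-1}g(u)\,du.$$
Lemma 1(i) gives $\int_0^ug\le(Q+Hv)\Theta(u)$ for $u\le v$. Integrating by parts and using (3.2), we find
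$$\int_0^v(v-u)^{j-1}g(u)\,du\le(Q+Hv)\,v^{j-1}d_{j-1}(v).$$
Since $\lambda_j\,j\,H\,d_{j-1}(v)\ge1$, it follows that
$$d_j(\beta v)\le\lambda_j\,j\,(Q/v+2H)\,d_{j-1}(v).\tag{3.4}$$

Let $n=\lceil(q+2\ln q)/b\rceil$, so that $\beta^{n+1}\ge q^2Q$. By Lemma 1(ii), for large $q$,
$$d_{j_0+n}(\beta^{n+1})\ge R\Big(1-\frac1{aq^2}\Big)^{j_0+n}\ge\frac R2.$$
Apply (3.4) with $j=j_0+i$ and $v=\beta^i$, for $i=1,\dots,n$. As $d_{j_0}(\beta)=1$, we obtain
$$\ln\frac R2\le\sum_{i=1}^n\ln\lambda_{j_0+i}+\sum_{i=1}^n\ln(j_0+i)+\sum_{i=1}^n\ln(Q\beta^{-i}+2H).\tag{3.5}$$

Because $\mathbb E\xi=0$, we have $\ln\mathbb EZ^{-1/j}=O(j^{-2})$. By (T), $-\ln F(H)=O(q^{-2})$. Hence $\ln\lambda_j=O(1/j+j/q^2)$, and the first sum is $O(\ln q)$.

By Stirling's formula, the second sum is $\frac qb\ln\frac qb-\frac qb+O(\ln^2q)$.

In the third sum, the terms with $i\le q/b$ contribute at most
$$\sum_{1\le i\le q/b}(q-ib)+\sum_{l\ge0}\ln(1+2H\beta^{-l})=\frac{q^2}{2b}-\frac q2+O(\ln^2q).$$
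The remaining $O(\ln q)$ terms are each at most $\ln(1+2H)=O(\ln q)$. Substituting these estimates in (3.5) proves the lemma. ∎

We next construct the matching profile. For large $q$, put $m=q^{1/3}$ and define, for $s\in\mathbb R$,
$$w(s)=\min\{q-m,\max\{m,q-s\}\},\qquad P(w)=\frac1b\Big(w+\ln\frac wb-\frac b2\Big).$$
Let $p(s)=P(w(s))$ and $x(s)=\int_0^sp$. The profile is
$$C_q(u)=\exp x(\ln u),\qquad u\ge1.\tag{3.6}$$

**Lemma 4.** *Let $R_q=\exp x(q-m-2b)$. Then $\ln R_q=\Psi(q)+O(q^{2/3})$. Under the profile $C_q$, uniformly for $1\le\theta\le R_q$ as $q\to\infty$,*
$$A(N(\theta))\le(1+o(1))\,e^q\theta,\qquad C_q(N(\theta))=o(e^q\theta).$$

*Proof.* We have $\int_0^qP(w)\,dw=\Psi(q)$. The modifications at the two ends change this integral by $O(m^2)$, which gives the estimate for $R_q$.

For large $q$, the function $p$ is non-increasing, is at least $m/b\ge1$, and has Lipschitz constant at most $2/b$. Thus $x$ is a concave increasing bijection of $\mathbb R$. Fix $\theta=e^{x(s)}$ with $0\le s\le q-m-2b$, and write $p_s=p(s)$.

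We first bound the age at eradication. Define a random variable $\Delta$ by $x(s+\Delta)=x(s)+\xi$. Then
$$U:=\int_0^\infty\big(1-F(C_q/\theta)\big)\,du=\mathbb E\,\big|\{u\ge0:C_q(u)<\theta Z\}\big|=\mathbb E\max\{1,e^{s+\Delta}\}.$$
By (2.3), $\ell(u,\theta)\le\alpha U-(\alpha-1)u$, so $N(\theta)\le\beta U$.

The bounds on $p$ imply
$$|\Delta|\le\frac{b|\xi|}m,\qquad\Big|\Delta-\frac\xi{p_s}\Big|\le\frac{\Delta^2}{b\,p_s}\le\frac{b\,\xi^2}{p_sm^2}.$$
In particular, $e^{|\Delta|}\le e^{\delta|\xi|/2}$ for large $q$. Using $\mathbb E\xi=0$ and the exponential moments of $\xi$, we obtain
$$\mathbb E\Delta=O\Big(\frac1{p_sm^2}\Big),\qquad\mathbb E|\Delta|=O\Big(\frac1{p_s}\Big),\qquad\mathbb E\big[\Delta^2e^{|\Delta|}\big]=O\Big(\frac1{p_sm}\Big).$$
The last estimate uses the first bound for one factor $|\Delta|$ and the second bound for the other. Moreover,
$$e^{-s}\max\{1,e^{s+\Delta}\}\le e^\Delta+(|\Delta|-s)_+\le1+\Delta+\Delta^2e^{|\Delta|}+(|\Delta|-s)_+.$$
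The final term is at most $|\Delta|$, and is at most $\Delta^2$ when $s\ge1$. Taking expectations gives
$$\ln N(\theta)\le s':=s+b+\varepsilon/p_s,$$
where $\varepsilon\ge0$ is $O(1/m)$ for $s\ge1$ and $O(1)$ for $s<1$. For large $q$ we have $s'\le s+2b$.

We now bound the concentration and the exposure. First,
$$\ln\frac{C_q(N(\theta))}\theta\le x(s')-x(s)\le bP(q-m)+\varepsilon\le q-m+O(\ln q),\tag{3.7}$$
which proves the second assertion. By concavity of $x$,
$$A(N(\theta))\le\int_0^{s'}e^{x(z)+z}\,dz\le\frac{e^{x(s')+s'}}{p(s')}.\tag{3.8}$$
If $s<1$, then (3.7) and (3.8) give $A(N(\theta))=o(e^q\theta)$.

Suppose that $s\ge1$. Since $w(z)\le q-z$ on $[s,s+b]$,
$$x(s')-x(s)\le\int_s^{s+b}P(q-z)\,dz+\varepsilon\le q-s-b+\ln\frac{q-s}b+\varepsilon.$$
Also, for large $q$,
$$p(s')\ge P(w(s)-2b)\ge\frac{w(s)}b\ge\Big(1-\frac mq\Big)\frac{q-s}b.$$
Substitution in (3.8) yields
$$\ln\frac{A(N(\theta))}{\theta}\le q+2\varepsilon-\ln(1-m/q)=q+o(1).\qquad∎$$

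*Proof of Theorem 1.* Put $q_0=\sigma-\ln(\sigma/b)+1+b/2$. We have
$$2b\,\Psi(q)=\Big(q+\ln\frac qb-1-\frac b2\Big)^2+O(\ln^2q).$$
For each fixed real $\eta$, it follows that
$$\Psi(q_0+\eta)=\ln R+\eta\sigma/b+o(\sigma).$$
If $\eta<0$ and $R$ is large, Lemma 3 shows that no profile has $Q[C]\le e^{q_0+\eta}$. If $\eta>0$ and $R$ is large, Lemma 4 gives $R_{q_0+\eta}\ge R$, and hence $Q[C_{q_0+\eta}]\le(1+o(1))e^{q_0+\eta}$. Letting $\eta\to0$, we conclude that
$$K^*(R)=(1+o(1))\,\omega e^{q_0}=(1+o(1))\,e\sqrt\beta\,\Lambda(R).$$
In normalized units the profile (3.6) involves only $q$ and $b$, which proves the last statement. ∎

## 4 Variants: populations, load ceilings and unknown loads

One might suspect that the lower bound is caused by a few unfavourable strains. We therefore consider a population in which $\ln\theta$ is uniformly distributed, so that each two-fold range of inhibitory concentrations is equally likely.

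**Theorem 2.** *Assume (A1), (A2) and (T). As $R\to\infty$, uniformly over all profiles,*
$$\frac1{\ln R}\int_1^R\frac{AUC(\theta)}{\theta\cdot AUC_{opt}}\,\frac{d\theta}\theta\ge(2-o(1))\,\Lambda(R).$$
*Consequently, for any randomly chosen profile, some strain has expected ratio at least $(2-o(1))\Lambda(R)$.*

Averaging or randomizing thus improves Theorem 1 asymptotically by at most the factor $e\sqrt\beta/2$.

*Proof.* Let $Y=\ln R$, and let $\bar Q=Y^{-1}\int_1^RA(N(\theta))\,\theta^{-2}d\theta$. The average in the theorem is $\omega\bar Q$, and we may assume that it is finite. Put $R'=R/Y$, and define $\Theta$ using the range $[1,R']$.

By Fubini's theorem and the monotonicity of $A(N(\theta))$,
$$I:=\int_1^{N(R')}\frac C\Theta\,du=\int_1^{R'}\frac{A(N(\theta))}{\theta^2}\,d\theta+\frac{A(N(R'))}{R'}\le\frac{Y\bar Q}{1-1/Y}.\tag{4.1}$$

Among functions on $[1,N]$ with values in $[0,1]$ and integral $N/\alpha$, the indicator of $[N/\beta,N]$ has the least integral against $du/u$. Hence (2.4) implies
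$$\int_1^{N(\theta)}F(C/\theta)\,\frac{du}u\ge b.$$
Integrate this against $d\theta/\theta$ over $[1,R']$ and use (2.5). With $\Phi(c)=\int_0^cF(z)\,dz/z$, the result is
$$b\ln R'\le\int_1^{N(R')}\Phi(C/\Theta)\,\frac{du}u.$$
Let $\Phi^*(y)=\sup_{c\ge0}(\Phi(c)-yc)\ge0$, and put $\tau=\sqrt{2b\ln R'}$. The inequality $\Phi(c)\le yc+\Phi^*(y)$, with $y=e^{-\tau}u$, gives
$$\frac{\tau^2}2\le e^{-\tau}I+\int_{e^{-\tau}}^\infty\Phi^*(y)\,\frac{dy}y.\tag{4.2}$$

By (T), $\Phi(c)=O(c^\delta)$, so $\Phi^*(y)=O(y^{-\delta/(1-\delta)})$ for all $y>0$. For $c\ge1$ we also have
$$\Phi(c)=\mathbb E(\ln c-\xi)_+=\ln c+O(c^{-\delta}).$$
If $y$ is small and $c\ge y^{-1/2}$, this yields
$$\Phi(c)-yc\le\ln(1/y)-1+O(y^{\delta/2}).$$
The same bound holds for $c<y^{-1/2}$, since then $\Phi(c)\le\frac12\ln(1/y)+O(1)$.

The integral in (4.2) is therefore at most $\tau^2/2-\tau+O(1)$, and so $I\ge e^\tau(\tau-O(1))$. Since $\tau=\sigma-o(1)$ and $Y=\sigma^2/(2b)$, (4.1) gives $\bar Q\ge(2-o(1))\,be^\sigma/\sigma$.

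For a random profile, take expectations and exchange the order of integration, as in the averaging principle of Yao (1977). ∎

The profile (3.6) allows the least susceptible strains to reach very large loads. We now forbid this.

**Problem 2.** Given $M>0$, minimize $K[C]$ subject to $B(t)\le e^MB_0$ for all $\theta\in[1,R]$ and all $t\le T(\theta)$.

We denote the infimum by $K_M^*(R)$. The constraint reads $\ell\le h$, where $h=1+M/L$.

**Theorem 3.** *Assume (A1), (A2) and (T), and suppose that $\beta^{n-1}<h<\beta^n$ for an integer $n\ge1$. There are constants $\kappa_1,\kappa_2>0$, independent of $R$, such that*
$$\kappa_1R^{1/n}\le K_M^*(R)\le\kappa_2R^{1/n}.$$
*Bounds of the same form hold if $\theta$ is disclosed at a fixed time $t_0>M/r$, after which treatment may depend on it.*

The last statement describes a susceptibility test whose result arrives after an untreated infection would have reached the ceiling. The condition on $t_0$ is sharp. If $t_0\le M/r$, one can wait for the result and then use Katriel's profile, with ratio at most $h$.

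*Proof.* For the upper bound, choose $\zeta>\beta$ with $\zeta^{n-1}\le h$. Since $1-1/\zeta>1/\alpha$, there is an $H$ with $\alpha F(H)(1-1/\zeta)>1$. Put $\rho=R^{1/n}$ and
$$C(u)=H\rho^i\quad\text{for }\zeta^{i-1}\le u<\zeta^i,\qquad i=1,\dots,n,\tag{4.3}$$
keeping the last level thereafter.

Let $\theta\in[\rho^{i-1},\rho^i]$. Before stage $i$ we have $\ell\le u\le\zeta^{i-1}\le h$. During that stage $\ell$ decreases, and
$$\ell(\zeta^i,\theta)\le\zeta^i-\alpha F(H)(\zeta^i-\zeta^{i-1})<0.$$
The ceiling is thus respected and $N(\theta)<\zeta^i$. It follows that
$$C(N(\theta))\le H\rho\,\theta,\qquad A(N(\theta))\le\zeta^nH\rho\,\theta.\tag{4.4}$$

For the lower bound, let $u_0=1+rt_0/L>h$, with $u_0=\infty$ if there is no test. Consider an admissible policy with finite ratio $\omega Q$, which is at least $1$ by (2.2). Until age $u_0$, all patients still under treatment receive the same profile. Hence (2.5) and Lemma 1(i) hold for $u\le u_0$, with the same proofs.

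Put $v_i=\min\{u_0,\beta^i(1-\varepsilon)^{i-1}\}$, where $\varepsilon>0$ is so small that $\beta(1-\varepsilon)\ge1$ and $(1-\alpha\varepsilon)v_n>h$. Let $\Gamma=\max\{\omega,2/c_\varepsilon\}$, so that $\Gamma Q\ge1$.

Suppose that a strain satisfies $\theta>\Gamma Q\,\Theta(v_i)$. Then $N(\theta)>v_i$. By (3.1), Lemma 1(i) and $v_i\ge1$,
$$\int_1^{v_i}F(C/\theta)\,du\le\frac{\varepsilon v_i}2+\frac{Q\,\Theta(v_i)}{c_\varepsilon\theta}<\varepsilon v_i.\tag{4.5}$$
If $N(\theta)\le u_0$, then (2.4) gives $N(\theta)/\alpha<\varepsilon v_i+N(\theta)-v_i$, that is, $N(\theta)>\beta(1-\varepsilon)v_i$. Otherwise $N(\theta)>u_0$. In both cases $N(\theta)>v_{i+1}$.

We conclude that $\Theta(v_{i+1})\le\Gamma Q\,\Theta(v_i)$. As $\Theta(v_1)=1$, this gives $\Theta(v_n)\le(\Gamma Q)^{n-1}$.

If $R>(\Gamma Q)^n$, the strain $R$ is still present at age $v_n$, and (4.5) applies to it with $i=n$. Then $\ell(v_n,R)>(1-\alpha\varepsilon)v_n>h$, which violates the ceiling. Hence $Q\ge R^{1/n}/\Gamma$. ∎

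Unlike Katriel's constant concentration, the profiles (3.6) and (4.3) use the value of $L$, and hence the initial load. This dependence cannot be removed.

**Problem 3.** Given $L_0>0$, minimize the supremum of $K[C]$ over all $L\ge L_0$, using a single profile $C(t)$ and imposing no ceiling.

We denote the infimum by $K^\circ(R)$.

**Theorem 4.** *Assume (A1) and (A2). Then $\kappa_3R\le K^\circ(R)\le R$, with $\kappa_3>0$ independent of $R$. If $k$ is concave, a constant concentration is optimal, and*
$$K^\circ(R)=\frac{f_{max}}{\max_{c>0}\min\{f(c),f(c/R)\}}.\tag{4.6}$$

*Proof.* We use the original units. A constant concentration $c$ has ratio $f_{max}/f(c/\theta)$ for every $L$, provided that $f(c/\theta)>0$. For $c=Rc_{opt}$ this is at most $R/\theta$, because $k$ is increasing. This proves the upper bound.

Now take any profile with finite ratio, and write $G_\theta(t)=\int_0^t[k(C/\theta)-r]$. Let $T$ be the first time at which $G_R=L_0$, and put $L_1=G_1(T)\ge L_0$. The difference $G_1-G_R$ is non-decreasing, so $G_1(t)<L_1$ for $t<T$. Thus $T$ is the eradication time for both $(\theta,L)=(R,L_0)$ and $(\theta,L)=(1,L_1)$.

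Let $c$ be the mean concentration on $[0,T]$. The ratio of the profile is at least
$$f_{max}\max\Big\{\frac{cT}{L_1},\frac{cT}{RL_0}\Big\}.\tag{4.7}$$
Lemma 1(ii), whose proof does not use (T), bounds $c$ below by a positive constant times $R$. Since $L_1\le(k_{max}-r)T$, the lower bound follows.

If $k$ is concave, Jensen's inequality gives $L_1\le T(k(c)-r)$ and $L_0\le T(k(c/R)-r)$. So (4.7) is at least $f_{max}/\min\{f(c),f(c/R)\}$. Each set $\{f\ge y\}=\{z>0:k(z)-r-yz\ge0\}$ is an interval, so the minimum of $f$ on $[c/R,c]$ occurs at an endpoint. The constant profile $c$ therefore attains this bound, and optimizing over $c$ gives (4.6). ∎

## 5 Explicit results for Hill-type kill curves

For Hill functions, $c_g=C_{50}$ whatever the exponent. The same profiles (3.6) are therefore asymptotically optimal for every fixed $\gamma$, which need not be known.

For $\gamma=1$, writing $z=c/C_{50}$, we have
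$$\frac{C_{50}f(c)}r=\frac\alpha{1+z}-\frac1z,\qquad\omega=(\sqrt\alpha-1)^2.$$
This function is strictly unimodal, so the optimum in (4.6) has $f(c)=f(c/R)$. If the common normalized value is $y$, the roots of $yz^2+(y-\alpha+1)z+1=0$ have ratio $R$. Hence $\alpha-1-y=W\sqrt y$, where $W=R^{1/2}+R^{-1/2}$. Solving for $y$ gives
$$K^\circ(R)=\left(\frac{W+\sqrt{W^2+4(\alpha-1)}}{2(\sqrt\alpha+1)}\right)^2.$$
For $\alpha=4$, this is about $2.6$ when $R=16$ and about $115$ when $R=1024$.

The thresholds in Theorem 3 do not depend on $\gamma$. Table 2 lists them for the potencies and the target used by Katriel (2023).

| Change of order | $\alpha=2$ | $\alpha=3$ | $\alpha=4$ | $\alpha=5$ | $\alpha=6$ |
|---|---|---|---|---|---|
| $R$ to $R^{1/2}$ | 7.00 | 3.50 | 2.33 | 1.75 | 1.40 |
| $R^{1/2}$ to $R^{1/3}$ | 21.00 | 8.75 | 5.44 | 3.94 | 3.08 |

*Table 2. The permitted rise in load, in decades, at which the order of $K_M^*(R)$ changes. The entries are $LR_{target}(\beta^n-1)$ for $n=1,2$, with $LR_{target}=7$.*

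Below the first threshold, escalation improves by at most a constant factor on dosing every patient for the least susceptible strain.

For $\gamma\le1$ and $h<\beta$, the lower bound can be made explicit. No strain is eradicated by age $\beta$, so $A(\beta)\le Q=Q[C]$. Jensen's inequality in (2.3), together with $\alpha(\beta-1)=\beta$, gives
$$h\ge\ell(\beta,R)\ge\beta\Big[1-F\Big(\frac{(\alpha-1)Q}R\Big)\Big].$$
Therefore, for every $R$,
$$K_M^*(R)\ge\frac\omega{\alpha-1}\Big(\frac\beta h-1\Big)^{1/\gamma}R.$$
For example, take $\gamma=1$, $\alpha=4$ and $LR_{target}=7$, and permit a ten-fold rise in load. Every admissible schedule then uses at least $R/18$ times the informed exposure on some strain.

## 6 Pharmacokinetic considerations: cumulative dose

Suppose that the concentration is generated by the one-compartment model
$$\frac{dC}{dt}=V^{-1}d(t)-\mu C,\qquad C(0-)=0.$$
Here $V,\mu>0$ are known, and the dosing schedule $d$ is a locally finite non-negative measure. If dosing stops at $T(\theta)$, the cumulative dose $D(\theta)$ satisfies
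$$\frac{D(\theta)}{\mu V}=AUC(\theta)+\frac{C(T(\theta)-)}\mu.\tag{6.1}$$
This is the total exposure, including the washout after eradication.

**Corollary 1.** *For every fixed $\mu>0$, Theorems 1–3 remain valid when profiles must be generated by dosing schedules and $AUC(\theta)$ is replaced by $D(\theta)/(\mu V)$. The leading constants in Theorems 1 and 2 are unchanged.*

*Proof.* The lower bounds persist because the last term in (6.1) is non-negative.

The profiles (3.6) and (4.3) are non-decreasing. They are therefore generated by the non-negative measures $V(dC+\mu C\,dt)$, which include a loading dose at $t=0$. In normalized units, the last term in (6.1) is at most $\frac r{\mu L}C(N(\theta))$. This is $o(e^q\theta)$ for (3.6), by Lemma 4, and $O(R^{1/n}\theta)$ for (4.3), by (4.4). ∎

## 7 Discussion

Katriel's baseline can be attained with no knowledge of the initial load, but not within any constant factor when the range of possible susceptibilities is unbounded. The obstruction comes from regrowth and saturation acting together. Each unsuccessful stage lengthens the next one, and a higher concentration cannot recover the lost time. Four qualifications apply.

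(1) *Density dependence.* Theorems 1 and 2 rely on unlimited exponential growth. Suppose instead that the per capita growth rate is at most $r$, and that a tolerable carrying capacity keeps $B\le e^MB_0$. Apply the concentrations $2^ic_{opt}$, $i=0,1,\dots$, each for a time $(L+M)/(k(c_{opt})-r)$. Strain $\theta$ is eradicated by the end of the first stage with $2^i\ge\theta$, so the ratio is at most $4(1+M/L)$, as in online bidding. When dangerous loads occur before growth slows, the relevant result is Theorem 3, which uses exponential growth only below the ceiling.

(2) *Information.* We assumed that eradication is detected at once. Later detection can only increase the exposure, so the lower bounds still apply. Measurements of the load during treatment could reveal $\theta$, and our bounds do not cover policies that use them.

(3) *Moderate ranges.* Theorem 1 is asymptotic, and we do not claim that it is numerically accurate for clinical values of $R$. The formula for $K^\circ(R)$ and the explicit lower bound in Section 5 hold for every $R$.

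(4) *Remaining cases.* We have placed the best constant in Theorem 2 between $2$ and $e\sqrt\beta$, but have not determined it. At a threshold $h=\beta^n$, Theorem 3 and monotonicity in $h$ show only that the order lies between $R^{1/(n+1)}$ and $R^{1/n}$.
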